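# How Many Malicious In-Neighbors Can a Circulant Graph Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-circulant digraphs, in which each agent listens to its $k$ predecessors on a ring, are a scalable topology for resilient consensus. Their known $r$-robustness guarantees that the W-MSR algorithm tolerates $F$ malicious agents per neighborhood when $F<k/4$. We determine the true threshold, for synchronous updates and adversaries that send the same value to all out-neighbors. Consensus is guaranteed for every number of agents if and only if $F<3k/7$. When $F=3k/7$, it is guaranteed exactly when the number of agents is not a multiple of $2F$. The corresponding threshold for $(F+1,F+1)$-robustness is $4k/9$. We also consider arbitrary sets of $k$ offsets that stay fixed as the network grows. No undirected family of this kind tolerates more than $(1/3+o(1))k$ malicious in-neighbors, and no directed family tolerates more than $(1/2+o(1))k$. An explicit set of logarithmically spaced offsets attains the fraction $1/2$ as $k\to\infty$.

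## I. Introduction

Agreement among agents, some of which lie, has been studied since [1]. Building on the trimming rules of [2], the papers [3], [4] developed the *Weighted Mean-Subsequence-Reduced* (W-MSR) algorithm, in which each agent discards extreme values and averages the rest.

For *malicious* agents, which send the same value to all out-neighbors, the standard guarantees are those of [3], [4]. With at most $F$ such agents in total, W-MSR succeeds exactly on $(F+1,F+1)$-robust digraphs. With at most $F$ in each normal agent's neighborhood, $(2F+1)$-robustness is sufficient and $(F+1)$-robustness is necessary. Tight conditions for Byzantine agents, which may send different values to different neighbors, appear in [5], [6].

Deciding $r$-robustness is coNP-complete [7]. This has led to integer programs for individual digraphs [8] and to constructions of prescribed robustness, such as [9]. Usevitch and Panagou [10] proposed the $k$-circulant digraphs $C_n(1,\dots,k)$, which use one connection rule for every number of agents $n$. They showed that these digraphs are $\lceil k/2\rceil$-robust. Under either bound on the adversaries, this certifies consensus when $F<k/4$. Conditions for tracking a set of leaders on the same digraphs were given in [11]. To our knowledge, the bound $F<k/4$ for leaderless consensus has not been improved.

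That bound is also what the undirected ring of degree $k$ achieves, so it shows no benefit from directing the edges. We ask how many malicious in-neighbors these networks actually tolerate, and how the answer depends on the direction and spacing of the offsets. The table gives our results for $k$ fixed offsets and large $n$. The $o(1)$ terms refer to $k\to\infty$.

| Offsets | Threshold for $F/k$ | Result |
|---|---|---|
| $\pm1,\dots,\pm k/2$ | exactly $1/4$ | Proposition 1 |
| any symmetric set | at most $1/3+o(1)$ | Theorem 1 |
| $1,\dots,k$ | exactly $3/7$ | Theorem 2 |
| $1+\lfloor k\ln(k/j)\rfloor$ for $1\le j\le k$ | at least $1/2-o(1)$ | Theorem 4 |
| any set | at most $1/2+o(1)$ | Theorem 1 |

For large $k$, the $k$-circulant digraphs therefore outperform every undirected family of the same degree with fixed offsets, but they are not optimal. We also replace the $(r,s)$-robustness bound of [10] by a sharp one for $r=s$ (Theorem 3).

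Section II gives the definitions and a test for consensus. Section III contains the main results. Section IV applies them to examples, including the networks simulated in [10], and Section V concludes.

## II. Notation, Circulant Graphs, and Resilience

### A. Graph Theory Notation

A digraph has node set $\mathcal V$, and $K_i$ is the set of in-neighbors of node $i$. The adversaries form a set $\mathcal A\subsetneq\mathcal V$, and the nodes of $\mathcal N=\mathcal V\setminus\mathcal A$ are *normal*. Throughout, $F\ge1$ is an integer. The set $\mathcal A$ is *$F$-local* if $|K_i\cap\mathcal A|\le F$ for all $i\in\mathcal N$.

**Definition 1.** Let $\Omega$ be a set of $k$ integers, called *offsets*, that are distinct and nonzero modulo $n$. The *circulant digraph* $C_n(\Omega)$ has $\mathcal V=\mathbb Z_n$ and $K_i=\{i-a:a\in\Omega\}$. It is *undirected* if $\Omega=-\Omega$. For $n>k$, the digraph $C_n(1,\dots,k)$ is called *$k$-circulant*.

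We identify subsets of $\mathbb Z_n$ with $n$-periodic subsets of $\mathbb Z$. The exception is $K_i$, which is treated as a set of $k$ integers. The size $|\mathcal A|$ is counted in one period. Intervals of nodes are intervals of integers, and $1_X$ is the indicator of $X$.

### B. Splits and $(r,s)$-Robustness

**Definition 2.** An *$F$-split* is a triple $(S_+,S_-,\mathcal A)$ of node sets such that $S_+\cap S_-=\emptyset$ and, for each sign $\sigma$, the set $S_\sigma\setminus\mathcal A$ is nonempty and
$$|K_i\setminus S_\sigma|\le F\qquad\text{for all } i\in S_\sigma\setminus\mathcal A .$$
The nodes of $S_\sigma\setminus\mathcal A$ are the *anchors* of $S_\sigma$. The split is *local* if $\mathcal A$ is $F$-local.

The sets $S_+$ and $S_-$ need not cover $\mathcal V$.

For a node set $S$, let $\mathcal X^r_S=\{i\in S:|K_i\setminus S|\ge r\}$. A digraph is *$(r,s)$-robust* [4] if all nonempty disjoint sets $S_+,S_-$ satisfy $\mathcal X^r_{S_+}=S_+$, or $\mathcal X^r_{S_-}=S_-$, or $|\mathcal X^r_{S_+}|+|\mathcal X^r_{S_-}|\ge s$. It is *$r$-robust* if it is $(r,1)$-robust. The displayed condition in Definition 2 says that $\mathcal X^{F+1}_{S_\sigma}\subseteq\mathcal A$. Hence a digraph is $(F+1,s)$-robust if and only if it has no $F$-split with $|\mathcal A|<s$.

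### C. The W-MSR Algorithm

At each time $t$, every node $i$ sends one real value $x_i[t]$ to all its out-neighbors. Adversaries choose their values arbitrarily. Among the received values strictly above its own, a normal node discards the $F$ largest, or all of them if there are fewer than $F$. It treats the values strictly below its own symmetrically. Its next state is a convex combination of its own value and the retained values, with every weight at least a fixed $\alpha\in(0,1)$.

**Definition 3.** A digraph is *$F$-resilient* if the normal states converge to a common limit within their initial range, for every $F$-local set $\mathcal A$ and every choice of initial states, admissible weights and adversarial values.

The following test is a routine variant of the argument of [4] for a bounded total number of adversaries. We include the proof for completeness.

**Lemma 1.** *A digraph is $F$-resilient if and only if it has no local $F$-split.*

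*Proof.* Given a local split, start $S_+$ at $1$, $S_-$ at $-1$ and all other nodes at $0$. Let the adversaries keep their values. All states remain between $-1$ and $1$, and each anchor discards every value different from its own. The anchors never move, so consensus fails.

Now suppose that there is no local split, and let $\mathcal A$ be $F$-local. A normal node discards every value outside the current range of the normal states, so these ranges are nested. Let the range at time $t$ have endpoints $\underline x<\overline x$. Put $\varepsilon_\tau=\alpha^\tau(\overline x-\underline x)/2$ and
$$S_+^\tau=\{i\in\mathcal V:x_i[t+\tau]>\overline x-\varepsilon_\tau\},\qquad S_-^\tau=\{i\in\mathcal V:x_i[t+\tau]<\underline x+\varepsilon_\tau\}.$$
A normal node whose update uses the value of a node outside $S_\sigma^\tau$ does not belong to $S_\sigma^{\tau+1}$. This applies to every normal node outside $S_\sigma^\tau$, and to every normal $i\in S_\sigma^\tau$ with $|K_i\setminus S_\sigma^\tau|>F$.

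Since $(S_+^\tau,S_-^\tau,\mathcal A)$ is not a split, the number of normal nodes in $S_+^\tau\cup S_-^\tau$ decreases strictly while both sets contain one. So one of the sets contains none for some $\tau\le n$. Every $n$ steps, the length of the range is therefore multiplied by at most $1-\alpha^n/2$. ∎

## III. Resilience of Circulant Graphs

### A. Undirected Circulant Graphs

The undirected ring is our baseline. The positive half of the next statement also follows from its known robustness (see [11, Sec. IV]).

**Proposition 1.** *Let $k=2m<n$. The graph $C_n(\pm1,\dots,\pm m)$ is $F$-resilient if $4F<k$. It is not $F$-resilient if $4F\ge k$ and $n\ge4k+4F$.*

*Proof.* Suppose that $m>2F$ and a local split exists. Among the $m$ nodes following an anchor of $S_+$, at most $F$ lie outside $S_+$ and at most $F$ are adversaries. So one of them is another anchor of $S_+$. Hence an anchor $j$ of $S_-$ satisfies $0<j-i\le m$ for some anchor $i$ of $S_+$. The interval $[j-m,i+m]$ has at least $m+1$ nodes. At most $F$ of them lie outside $S_+$ and at most $F$ lie outside $S_-$, a contradiction.

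If $m\le2F$, let $S_+$ and $S_-$ be arcs of $2m+2F$ nodes, separated on both sides by at least $2m$ nodes. Let $\mathcal A$ consist of the first $F$ and last $F$ nodes of each arc. No neighborhood meets two of these four groups. So $\mathcal A$ is $F$-local, and each anchor has at most $\max(m-F,0)\le F$ in-neighbors outside its arc. ∎

A similar attack limits every set of offsets, by an amount that depends on how evenly their signs are divided.

**Theorem 1.** *Let $\Omega$ consist of $k$ nonzero integers of absolute value at most $R$, of which at most $m$ are positive and at most $m$ are negative. If $n\ge8R+2$ and*
$$F\ge\frac{km}{k+m}+2\sqrt{k\ln(4k)},$$
*then $C_n(\Omega)$ is not $F$-resilient.*

For undirected graphs we may take $m=k/2$, which gives the leading term $k/3$. We may always take $m=k$, which gives $k/2$.

*Proof.* If $F\ge k$, two singletons form a split with $\mathcal A=\emptyset$. Assume $F<k$.

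Let $K_i^+$ and $K_i^-$ be the parts of $K_i$ given by the positive and the negative offsets. Put each node in $\mathcal A$ independently with probability $\rho=m/(k+m)$, and let $z=\sqrt{k\ln(4k)}$. Call $i$ bad if $|K_i^\sigma\cap\mathcal A|$ differs from its mean by more than $z$ for some $\sigma$. By Hoeffding's inequality, this has probability at most $4e^{-2z^2/k}=1/(4k^2)$. The event is determined by $K_i$, which meets at most $k^2-1$ other neighborhoods.

The Lovász local lemma [12] states that events of probability at most $p$ can all be avoided if each is mutually independent of all but $d$ others and $ep(d+1)\le1$. So we can choose $\mathcal A$ with no bad node. Since $(1-\rho)m=\rho k$, all $i$ and $\sigma$ then satisfy
$$|K_i\cap\mathcal A|\le\rho k+2z\le F,\qquad |K_i^\sigma\setminus\mathcal A|\le\rho k+z\le F .$$

Let $S_+=[R,3R]\cup(\mathcal A\cap[0,4R])$. Define $S_-$ in the same way, with both intervals shifted by $4R+1$. These sets are disjoint. The interval $[R,3R]$ contains $K_{2R}$, so it contains a normal node. For each $i\in[R,3R]$, one of $K_i^+,K_i^-$ lies in $[R,3R]$ and the other lies in $[0,4R]$. Thus $|K_i\setminus S_+|\le F$. The same holds for $S_-$, and Lemma 1 applies. ∎

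### B. Resilience of $k$-Circulant Digraphs

We now give the main result.

**Theorem 2.** *Let $n>k$.*

1. *If $7F<3k$, then $C_n(1,\dots,k)$ is $F$-resilient.*
2. *If $7F=3k$, then it is $F$-resilient if and only if $2F$ does not divide $n$.*
3. *If $7F>3k$ and $n\ge6F^2$, then it is not $F$-resilient.*

Write $g=k-2F$. The three cases are $F<3g$, $F=3g$ and $F>3g$.

As in [10], we start by comparing the overlapping neighborhoods of two nodes on opposite sides of a split. This shows that each change of side needs $g$ adversaries. The new step is to show that some normal node must see three such groups at once.

**Lemma 2.** *Suppose that $g\ge1$ and $C_n(1,\dots,k)$ has a local $F$-split. Then $F\ge3g$. If $F=3g$, then $2F$ divides $n$.*

*Proof.* List the anchors in $\mathbb Z$ in increasing order, and divide the list into maximal runs of equal sign, indexed by $j\in\mathbb Z$. Let $p_j$ and $q_j$ be the first and last anchors of run $j$. Let $T_j\in\{S_+,S_-\}$ be the set containing this run, so that $T_{j+2}=T_j\ne T_{j+1}$. Every anchor $i$ of $T_j$ satisfies
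$$|K_i\cap T_j|\ge F+g,\qquad |K_i\cap T_{j-1}|\le F. \tag{1}$$
The gap $G_j=(q_{j-1},p_j)$ contains no anchor, so $G_j\cap T_j\subseteq\mathcal A$.

The set $K_{p_j}=[p_j-k,p_j)$ contains at most $F$ adversaries. By (1) it contains an anchor of $T_j$, and hence
$$p_j-k\le q_{j-2}. \tag{2}$$
In particular, $G_{j-1}\cup G_j\subseteq K_{p_j}$.

In passing from $K_{q_{j-1}}$ to $K_{p_j}$, the nodes of $\{q_{j-1}\}\cup G_j$ enter and the nodes of
$$L_j=[q_{j-1}-k,\;p_j-k)$$
leave. By (2), $L_j$ lies strictly to the left of $q_{j-2}$. By (1), the number of nodes of $T_j$ rises by at least $g$, and the number of nodes of $T_{j-1}$ falls by at least $g$. Since $q_{j-1}\in T_{j-1}$, we obtain
$$|G_j\cap T_j|\ge g+|L_j\cap T_j|, \tag{3}$$
$$|L_j\cap T_{j-1}|\ge g+1. \tag{4}$$
Call $j$ *anchored* if $L_j$ contains an anchor of $T_{j-1}$.

*Case 1: no index is anchored.* Then the three sets
$$L_j\cap T_{j-1},\qquad G_{j-1}\cap T_{j-1},\qquad L_{j+1}\cap T_j \tag{5}$$
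consist of adversaries. By (2), applied to $j$ and $j+1$, they all lie in $K_{q_{j-1}}$. They are disjoint, because $q_{j-2}$ separates the first two and the third has the other sign. Now (3) and (4) give $F\ge3g+2$.

*Case 2: some index $j$ is anchored.* The anchor of $T_{j-1}$ in $L_j$ precedes $q_{j-2}$, so it belongs to run $j-3$ or an earlier run. Thus
$$q_{j-1}-k\le q_{j-3}, \tag{6}$$
and $G_{j-2}\subseteq L_j\cup K_{p_j}$. Therefore $K_{p_j}\cap\mathcal A$ contains the three disjoint sets
$$G_j\cap T_j,\qquad G_{j-1}\cap T_{j-1},\qquad (G_{j-2}\cap T_j)\setminus L_j. \tag{7}$$
By (3), their sizes are at least $g+|L_j\cap T_j|$, $g$ and $g-|L_j\cap T_j|$. Adding these gives $F\ge3g$.

*Equality.* Suppose that $F=3g$. Then some $j$ is anchored. For each anchored $j$, the three size bounds are equalities and the sets (7) exhaust $K_{p_j}\cap\mathcal A$.

We have $L_{j+1}\subseteq[p_j-k,q_{j-1})\subseteq K_{p_j}\setminus G_j$. So all adversaries in $L_{j+1}\cap T_j$ belong to the third set in (7), which has at most $g$ elements. By (4), $j+1$ is anchored. Induction and periodicity show that every index is anchored. The sets $K_{p_j}$ cover $\mathbb Z$ by (2), so
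$$\mathcal A=\bigcup_j(G_j\cap T_j),\qquad |G_j\cap T_j|=g\quad\text{for all }j .$$

Now (3) forces $L_j\cap T_j=\emptyset$. The number of nodes of $T_j$ thus rises by exactly $g$ from $K_{q_{j-1}}$ to $K_{p_j}$, and (1) gives
$$|K_{q_{j-1}}\cap T_j|=F. \tag{8}$$
By (1) again, the other $F+g$ nodes of $K_{q_{j-1}}$ lie in $T_{j-1}$. These neighborhoods also cover $\mathbb Z$, so every node is in $S_+\cup S_-$. It follows that the whole block $B_j=(q_{j-1},q_j]$ lies in $T_j$.

We claim that $q_{j-4}<q_{j-1}-k$. Otherwise $q_{j-4}\in L_j\cup K_{p_j}$. Since $q_{j-4}\in T_j$, it is not in $L_j$. Then $G_{j-3}\subseteq K_{p_j}$, and this gap contains an adversary outside the sets (7), a contradiction.

The claim and (6) give $K_{q_{j-1}}\cap T_j=B_{j-2}$. By (8), every block has length $F$. So $S_+$ has least period $2F$, which must divide $n$. ∎

The next lemma provides the matching attacks.

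**Lemma 3.** *Let $n>k$. The digraph $C_n(1,\dots,k)$ has a local $F$-split in each of the following cases:*

- *(a) $g\ge1$, $F\ge3g$ and $2F\mid n$, with $|\mathcal A|=gn/F$;*
- *(b) $g\ge1$, $F\ge3g+1$ and $n\ge6F^2$;*
- *(c) $g\le0$ and $n\ge k+2$, with $|\mathcal A|\le F$.*

*Proof.* For (a) and (b), divide $\mathbb Z_n$ into an even number of consecutive blocks $B_j$ of lengths $F-\epsilon_j$, where $\epsilon_j\in\{0,1\}$ and, cyclically,
$$3g+\epsilon_j+\epsilon_{j+1}+\epsilon_{j+2}\le F. \tag{9}$$
In case (a), take all $\epsilon_j=0$. In case (b), write $n=2F\ell-c$ with $0\le c<2F$. Then $2\ell\ge6F>3c$, so we can shorten $c$ of the $2\ell$ blocks, at cyclic distances of at least three.

Assign the blocks alternately to $S_+$ and $S_-$. Put the first $g+\epsilon_{j-2}$ nodes of $B_j$ in $\mathcal A$. By (9), the last node of every block is normal.

Let $i\in B_j$ be normal. It is preceded by $y\ge g+\epsilon_{j-2}$ nodes of $B_j$, so
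$$k-y-|B_{j-1}|-|B_{j-2}|\le\epsilon_{j-1}.$$
Thus $K_i\subseteq B_j\cup B_{j-1}\cup B_{j-2}$, except that $K_i$ may include the last node of $B_{j-3}$ when $\epsilon_{j-1}=1$. The number of in-neighbors of the opposite sign is at most $|B_{j-1}|+\epsilon_{j-1}=F$. The number of adversarial in-neighbors is at most $3g+\epsilon_{j-2}+\epsilon_{j-3}+\epsilon_{j-4}\le F$.

For (c), number the nodes $0,\dots,n-1$. Let $S_+$ be the even nodes, $S_-$ the odd nodes, and $\mathcal A$ the odd nodes below $k$. Then $|\mathcal A|\le F$, and both sets have anchors. No two nodes of $S_-$ are cyclically consecutive, so every $K_i$ contains at most $\lceil k/2\rceil\le F$ of them. For odd $i\ge k$, the set $K_i$ does not wrap around, so it also contains at most $\lceil k/2\rceil$ nodes of $S_+$. ∎

*Proof of Theorem 2.* By Lemma 1, it suffices to decide whether a local $F$-split exists. In parts 1 and 2 we have $g\ge1$, so these parts follow from Lemmas 2 and 3(a). Part 3 follows from Lemma 3(b) when $g\ge1$. When $g\le0$ it follows from Lemma 3(c), since $6F^2\ge2F+2\ge k+2$. ∎

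### C. $(r,s)$-Robustness of $k$-Circulant Digraphs

Corollary 1 of [10] gives $(F+1,F+1)$-robustness when $4F<k$. The structure found above yields the sharp statement.

**Theorem 3.** *The digraph $C_n(1,\dots,k)$ is $(F+1,F+1)$-robust for every $n>k$ if and only if $9F<4k$. For any given $n\ge\max(Fk,k+2)$, it is $(F+1,F+1)$-robust if and only if $2F<k$.*

*Proof.* Lemma 3(c) settles both statements when $g\le0$. Assume $g\ge1$, and suppose that there is an $F$-split with $|\mathcal A|\le F$. This split is local, so the proof of Lemma 2 applies.

The number of runs in a period is even. If it is at least four, then (3) gives $|\mathcal A|\ge4g$. If it is two, then $q_{j-3}=q_{j-1}-n$. So (6) fails for every $j$, and no index is anchored. The first two sets in (5) then supply $2g+1$ adversaries of $T_{j-1}$. They are distinct modulo $n$ because they lie in one neighborhood. Applying this to both signs gives $|\mathcal A|\ge4g+2$.

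In either case $F\ge4g$, that is, $9F\ge4k$. Conversely, if $F\ge4g$, then Lemma 3(a) with $n=4F>k$ gives a split with $|\mathcal A|=4g\le F$. This proves the first statement.

For the second, (2) gives $p_j-p_{j-1}<k$. A period thus contains more than $n/k$ gaps, each holding an adversary. This contradicts $|\mathcal A|\le F$ when $n\ge Fk$. ∎

### D. Circulant Digraphs with Logarithmically Spaced Offsets

The block attack of Lemma 3 exploits the sharp far end of $K_i$. As adversaries of one sign enter the neighborhood, a block of the other sign leaves it. This suggests letting the offsets thin out gradually. For $k\ge2$, define
$$\Omega_k=\{\,1+\lfloor k\ln(k/j)\rfloor : j=1,\dots,k\,\},\qquad R=\max\Omega_k=1+\lfloor k\ln k\rfloor .$$

**Theorem 4.** *The set $\Omega_k$ has $k$ elements. There is an absolute constant $C$ such that $C_n(\Omega_k)$ is $F$-resilient for every $n>R$ whenever*
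$$F\le k/2-Ck^{7/9}\ln k .$$

We compare the true count of in-neighbors with an exponentially weighted count. Put
$$\theta=e^{-1/k},\qquad \phi(a)=k\theta^a,\qquad w_a=\phi(a-1)-\phi(a)\quad(a\ge1).$$
Then $0<w_a<1$, $w_{a+1}=\theta w_a$, $\sum_{a\ge1}w_a=k$, and $\sum_{a>R}w_a=\phi(R)<1$.

The index $j$ produces the offset $a$ exactly when $\phi(a)<j\le\phi(a-1)$. Since $w_a<1$, the $k$ offsets are distinct, and $1_{\Omega_k}(a)=\lfloor\phi(a-1)\rfloor-\lfloor\phi(a)\rfloor$. With $\psi(y)=y-\lfloor y\rfloor-\tfrac12$, this gives
$$\Delta_a:=1_{\Omega_k}(a)-w_a=\psi(\phi(a))-\psi(\phi(a-1)). \tag{10}$$
Write $\chi(y)=\exp(2\pi\sqrt{-1}\,y)$ and
$$\lambda=\sup_{\omega\in\mathbb R}\Big|\sum_{a\ge1}\Delta_a\chi(\omega a)\Big|.$$

**Lemma 4.** $\lambda=O(k^{2/3}\ln k)$.

*Proof.* We use two standard results.

- *Van der Corput's estimate* [13, Thm. 2.2]. If $f$ is real and twice continuously differentiable on an interval $I$, with $0<\mu\le|f''|\le3\mu$, then $\sum_{a\in I}\chi(f(a))=O(|I|\mu^{1/2}+\mu^{-1/2})$.
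- *Vaaler's approximation* [14]. For every integer $H\ge1$ there are coefficients $c_h=O(1/|h|)$ and $c'_h=O(1/H)$ such that, for all real $y$,
$$\Big|\psi(y)-\sum_{0<|h|\le H}c_h\chi(hy)\Big|\le\sum_{|h|\le H}c'_h\chi(hy).$$

Let $N=\lceil(k\ln k)/3\rceil$. Then $\sum_{a>N}|\Delta_a|\le2\phi(N)\le2k^{2/3}$. For $h\ge1$, put
$$U_h=\sup_\omega\Big|\sum_{a=1}^N\chi\big(h\phi(a)+\omega a\big)\Big| .$$
By (10) and Vaaler's approximation,
$$\lambda\le2k^{2/3}+1+2\sup_\omega\Big|\sum_{a=1}^N\psi(\phi(a))\chi(\omega a)\Big|=O\Big(k^{2/3}+\frac NH+\sum_{h=1}^H\frac{U_h}h\Big).$$

Divide $[1,N]$ among the intervals $(bk,(b+1)k]$ with integer $b\ge0$. Only those with $e^b\le k^{1/3}$ occur. On such an interval, the second derivative of $h\phi(a)+\omega a$ lies between $he^{-b-1}/k$ and $he^{-b}/k$. Its contribution to $U_h$ is therefore
$$O\big(e^{-b/2}\sqrt{hk}+e^{b/2}\sqrt{k/h}\big).$$
Summing over $b$ gives $U_h=O(\sqrt{hk}+k^{2/3}h^{-1/2})$. Hence $\lambda=O(k^{2/3}+N/H+\sqrt{Hk})$. Take $H=\lceil k^{1/3}\rceil$. ∎

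For $X\subseteq\mathbb Z$, define the true and weighted counts
$$d_X(i)=|K_i\cap X|,\qquad W_X(i)=\sum_{a\ge1}w_a1_X(i-a).$$
Their difference is the convolution $\Delta*1_X$. The weighted count satisfies
$$W_X(i+1)=\theta W_X(i)+w_11_X(i). \tag{11}$$
Set $\delta=1+(2R\lambda^2)^{1/3}$, which is $O(k^{7/9}\ln k)$ by Lemma 4, and let
$$Z_X=\{i:|d_X(i)-W_X(i)|\ge\delta\}.$$
The next lemma shows that $Z_X$ is small. It is a localized form of the expander mixing argument of [15].

**Lemma 5.** *Let $X$ be nonempty and $n$-periodic. Then (a) $X\not\subseteq Z_X$, and (b) $W_{Z_X}(i)\le\delta$ for all $i$.*

*Proof.* By Parseval's identity, convolution with $\Delta$ has norm at most $\lambda$ on both $\ell^2(\mathbb Z_n)$ and $\ell^2(\mathbb Z)$. Also $\lambda\le2k\le2R$, so $\lambda<\delta$.

For (a), summing over one period gives $\sum_i(d_X(i)-W_X(i))^2\le\lambda^2|X|<\delta^2|X|$. So some node of $X$ lies outside $Z_X$.

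For (b), let $X'=X\cap[i-2R,i)$, a set of at most $2R$ integers. On $[i-R,i)$, the functions $\Delta*1_X$ and $\Delta*1_{X'}$ differ by at most $\sum_{a>R}w_a<1$. Hence
$$|Z_X\cap[i-R,i)|\le\frac{2R\lambda^2}{(\delta-1)^2}=\delta-1 .$$
Each of these nodes has weight below $1$ in $W_{Z_X}(i)$, and all earlier nodes together have weight below $1$. ∎

*Proof of Theorem 4.* It suffices to rule out a local $F$-split when $F\le k/2-4\delta$. Suppose that $(S_+,S_-,\mathcal A)$ is one.

*Step 1: the adversaries have small weight everywhere.* Fix $i\in\mathbb Z$. By Lemma 5(a) and periodicity, there is a first $j\ge i$ in $\mathcal N\setminus Z_{\mathcal N}$. Since $d_{\mathcal N}(j)\ge k-F$, we have $W_{\mathcal N}(j)\ge k-F-\delta$. All normal nodes in $[i,j)$ lie in $Z_{\mathcal N}$, so (11) and Lemma 5(b) give
$$W_{\mathcal N}(j)\le\theta^{j-i}W_{\mathcal N}(i)+W_{Z_{\mathcal N}}(j)\le W_{\mathcal N}(i)+\delta .$$
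Thus $W_{\mathcal A}(i)=k-W_{\mathcal N}(i)\le F+2\delta$. For $E=\mathcal A\cup Z_{S_+}\cup Z_{S_-}$, it follows that
$$W_E(i)\le F+4\delta\le k/2\qquad\text{for all }i. \tag{12}$$

*Step 2: one side of the split lies inside $E$.* A node $i\in S_\sigma\setminus E$ is an anchor outside $Z_{S_\sigma}$, so $W_{S_\sigma}(i)\ge k-F-\delta>k/2$. Consequently, whenever $W_{S_\sigma}(i)\le k/2$, we have $1_{S_\sigma}(i)\le1_E(i)$, and (11) gives
$$W_{S_\sigma}(i+1)-W_E(i+1)\le\theta\big(W_{S_\sigma}(i)-W_E(i)\big). \tag{13}$$

Let $u(i)=\min_\sigma W_{S_\sigma}(i)-W_E(i)$. The minimum is at most $k/2$ because $S_+$ and $S_-$ are disjoint. So (13) gives $u(i+1)\le\theta u(i)$ for all $i$. By periodicity $u(0)\le\theta^nu(0)$, and hence $u(0)\le0$.

Fix $\sigma$ with $W_{S_\sigma}(0)\le W_E(0)$. By (12), (13) and induction, $W_{S_\sigma}(i)\le W_E(i)\le k/2$ for all $i\ge0$. So no $i\ge0$ lies in $S_\sigma\setminus E$, and periodicity gives $S_\sigma\subseteq E$.

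*Step 3: the anchors of that side are too sparse.* The nonempty set $X=S_\sigma\setminus\mathcal A$ lies in $Z_{S_+}\cup Z_{S_-}$, so $W_X\le2\delta$ everywhere. On the other hand, each $i\in X$ has at least $k-F$ in-neighbors in $S_\sigma$, of which at most $F$ are adversaries. Thus $d_X(i)\ge k-2F\ge8\delta$. This gives $X\subseteq Z_X$, contradicting Lemma 5(a). ∎

## IV. Examples and Discussion

The networks simulated in [10] are $C_{15}(1,\dots,6)$ and $C_{15}(1,\dots,9)$, certified there for $F=1$ and $F=2$. By Theorem 2, they are $2$-resilient and $3$-resilient. Both values are best possible. For the first network this follows from Lemma 3(c). For the second, the block construction with lengths $3,4,4,4$ gives the local $4$-split
$$S_+=\{0,1,2,7,8,9,10\},\qquad S_-=\mathbb Z_{15}\setminus S_+,\qquad \mathcal A=\{0,3,7,8,11\}.$$
The gain grows with $k$. The leaderless simulation in [11] uses $k=15$ and $F=3$, while Theorem 2 permits $F=6$ on the same digraph.

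The smallest boundary case is $k=7$, $F=3$. The digraph $C_n(1,\dots,7)$ is $3$-resilient exactly when $6\nmid n$. Thus it is $3$-resilient with $11$ or $13$ agents, but not with $12$. A test at one network size does not certify the neighboring sizes.

The difficulty in Theorem 4 comes from requiring one set of offsets to work for every $n>R$. For special $n$, offsets depending on $n$ reach $k=2F+1$ easily. Take $n=\ell k$ with $\ell\ge2$, and use all offsets in $[1,n)$ congruent to $1$ modulo $\ell$. Each node then listens to the whole preceding residue class. In a local split, an anchor of $S_\sigma$ forces that class to have a majority in $S_\sigma$ and to contain another anchor of $S_\sigma$. Going around the ring, every class would have a majority in both $S_+$ and $S_-$, which is impossible.

Our guarantees use the fact that an adversary sends one value to all its out-neighbors, and we make no claim for Byzantine agents. Theorem 4 is asymptotic: we have not determined the least $k$ for which $\Omega_k$ outperforms consecutive offsets.

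## V. Conclusion and Future Work

Under the $F$-local malicious model, W-MSR succeeds on $k$-circulant digraphs of every size exactly when $F<3k/7$. For offsets fixed independently of the network size, and as $k\to\infty$, undirected circulant graphs cannot exceed the fraction $1/3$. Logarithmically spaced directed offsets attain the optimal fraction $1/2$. Two questions remain open: the optimal undirected fraction, which lies between $1/4$ and $1/3$, and the smallest achievable value of $k-2F$ for fixed directed offsets.
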